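# A SHORT PROOF OF THE NULL LIMIT THEOREM FOR TESTING HIGH-DIMENSIONAL CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Cheng, Guo and Zhu (2019) showed that the squared Frobenius distance between a sample correlation matrix and its population counterpart is asymptotically normal. We give a short proof under their assumptions: an independent component model with a finite fourth moment, a correlation matrix of bounded spectral norm, and a dimension proportional to the sample size. Up to a negligible error, the distance is an explicit constant plus one degenerate U-statistic. The same estimates give the null limits for two or more samples. The thresholded statistics are also covered, under sub-Gaussian tails and a fourth moment identity, as in the original work. Our centering agrees asymptotically with the published one when the variables have equal variances or the excess kurtosis is zero. An example shows that the published centering needs a correction in general.

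*MSC2010 subject classifications.* Primary 62H15; secondary 60F05.

*Key words and phrases.* Degenerate U-statistic, leave-one-out, sample correlation matrices, uniform integrability.

## 1. Introduction

Let $z_1^{(\ell)},\dots,z_{n_\ell}^{(\ell)}$, $\ell=1,\dots,K$, be $K$ independent samples of $p$-dimensional observations. The $\ell$th population has covariance matrix $\Sigma_\ell$ and correlation matrix $R_\ell$. If $S_\ell$ is the usual unbiased sample covariance matrix, then $R_\ell$ is estimated by
$$\widehat R_\ell=[\operatorname{diag}(S_\ell)]^{-1/2}S_\ell[\operatorname{diag}(S_\ell)]^{-1/2}.$$
Zheng, Cheng, Guo and Zhu (2019), called ZCGH below, test $H_{01}:R_1=R_*$ and $H_{0K}:R_1=\dots=R_K$ when $p$ is proportional to the sample sizes. Their main result, Theorem 2.1, gives the null limit of $\operatorname{tr}[(\widehat R_1-R_*)^2]$ and of a thresholded version of it. The trace has size of order $p$ but fluctuations of order one, so the random normalization by $\operatorname{diag}(S_1)$ cannot be ignored.

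### 1.1. Existing literature

For $R_*=I_p$, the limit is due to Schott (2005) for Gaussian data and to Gao et al. (2017) more generally. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) treat heavy tails. These results concern independent coordinates.

For general $R_*$, we know of two routes. The first is that of ZCGH. As outlined in their article, it expands the normalization to second order and finds the limits of four second order terms. It then proves a joint central limit theorem (CLT) for four further traces by means of four martingale difference sequences. For two samples it requires ten limits and eight new sequences. Zou et al. (2024) prove related limit theorems for structured correlation matrices.

The second route uses CLTs for linear spectral statistics [Yin, Zheng and Zou (2023), Chen, Zheng and Zou (2024)]. The joint CLT in the latter paper covers the present statistic, with mean and variance given by contour integrals. It requires slightly more than four moments, convergent spectral distributions and a bounded $R_*^{-1}$.

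The U-statistic used below is familiar from covariance testing [Chen, Zhang and Zhong (2010), Li and Chen (2012), Cai and Ma (2013)], and the martingale treatment of such statistics follows Hall (1984). For independent coordinates, Heiny, Hu and Seo (2026) also separate equal from distinct observation indices. We further use the decomposition of Hoeffding (1948) and Efron and Stein (1981), and the leave-one-out device common in random matrix theory [Bai and Silverstein (2010)].

### 1.2. Our contributions

We work under the null hypothesis and the assumptions of ZCGH, which are recalled in Section 2.2.

(I) We show that the statistic is a constant plus one degenerate U-statistic, up to $o_P(1)$. Only a first order expansion of the normalization and one scalar martingale are needed. We use no result from random matrix theory and compute no covariances between traces.

(II) We identify the constant as the sum of the classical asymptotic variances of the sample correlations. It reduces to the constant of ZCGH under their normalization $\Sigma_1=R_1$, and corrects it for general $\Sigma_1$.

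(III) The same estimates and the same martingale lemma give the null limits for any fixed number of samples.

(IV) Under sub-Gaussian tails and a fourth moment identity, we remove the thresholding term by a union bound, without an extreme value theorem.

We do not revisit the power results of ZCGH or their estimators of the unknown constants.

Section 2 treats one sample and Section 3 treats several. Appendix A compares the centerings, and Appendices B–D contain the proofs.

## 2. The one sample testing problem

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm and $\|\cdot\|_\infty$ the largest absolute entry. For a single sample we drop the index $\ell$ and write $R=(r_{jk})$, $\widehat R=(\hat r_{jk})$ and $S=(s_{jk})$.

### 2.1. Test statistics

Let $\hat x_{ij}=(z_{ij}-\bar z_j)/s_{jj}^{1/2}$ be the standardized $j$th coordinate of observation $i$, and put
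$$\hat\theta_{jk}=n^{-1}\sum_i\{\hat x_{ij}\hat x_{ik}-\hat r_{jk}(\hat x_{ij}^2+\hat x_{ik}^2)/2\}^2 .$$
The statistics of ZCGH are
$$L_{n,1}=\|\widehat R-R_*\|^2,\qquad T_{n,1}=\max_{j<k}\frac{n(\hat r_{jk}-r_{*jk})^2}{\hat\theta_{jk}},\qquad M_{n,1}=L_{n,1}+C_0\,1\{T_{n,1}>s^*\}.$$
Here $C_0$ and $s^*$ may depend on $n$, and $\hat\theta_{jk}$ is replaced by $1$ when $R_*=I_p$. We read $0/0$ as $0$.

### 2.2. Null distribution

**Assumption (a).** We have $z_i^{(\ell)}=m_\ell+\Sigma_\ell^{1/2}w_i^{(\ell)}$. The entries of the vectors $w_i^{(\ell)}$ are i.i.d. from a fixed law with mean $0$, variance $1$ and fourth moment $3+\beta_\ell<\infty$. Moreover, $\|R_\ell\|_{\rm op}$ is bounded.

**Assumption (b).** The ratio $p/n_\ell$ has a limit in $(0,\infty)$.

Put
$$\Gamma=[\operatorname{diag}(\Sigma)]^{-1/2}\Sigma^{1/2},\qquad x_i=\Gamma w_i,\qquad \xi_i=x_ix_i^T-R .$$
Then $\Gamma\Gamma^T=R$, and the $x_i$ have the same sample correlation matrix as the $z_i$.

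For $M_{n,1}$, ZCGH also impose conditions (C1)–(C3) of Cai, Liu and Xia (2013). We need only the tail bound in (C2) and the identity in (C3).

**Assumption (c).** There are constants $c,C>0$ such that $E\exp(cx_{1j}^2)\le C$ for all $j$. For some $\kappa\ge1/3$, which may depend on the population, and for all indices,
$$E(x_{1j}x_{1k}x_{1l}x_{1m})=\kappa(r_{jk}r_{lm}+r_{jl}r_{km}+r_{jm}r_{kl}).$$

Define
$$\theta_{jk}=E\{x_{1j}x_{1k}-r_{jk}(x_{1j}^2+x_{1k}^2)/2\}^2,\qquad \mu=\frac1{n-1}\sum_{j,k}\theta_{jk},\qquad U=\frac1{n^2}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle .$$
The number $\theta_{jk}$ is the classical asymptotic variance of $\sqrt n\,\hat r_{jk}$; see, for example, Cai and Zhang (2016).

**Theorem 2.1.** *Under Assumptions (a), (b) and $H_{01}$,*
$$L_{n,1}=\mu+U+o_P(1),\tag{2.1}$$
*and the following hold.*

(I.1) $(L_{n,1}-\mu)/[2(n-1)^{-1}\operatorname{tr}(R_*^2)]\xrightarrow{L}N(0,1)$.

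(I.2) *If also Assumption (c) holds and $s^*-4\log p\to\infty$, then $P(T_{n,1}>s^*)\to0$. Hence* (I.1) *holds with $M_{n,1}$ in place of $L_{n,1}$.*

**Remark 2.1.** ZCGH center at a constant $\mu_{z0}$, reproduced in (A.2), which they compute after reducing to $\Sigma=R$. That reduction replaces $\Gamma$ by $R^{1/2}$, which can change the fourth moments of $x_i$. Appendix A gives an example satisfying Assumptions (a) and (b) in which $\mu-\mu_{z0}$ has a nonzero limit. Thus $\mu_{z0}$ cannot be used for every $\Sigma$. The formulas of Chen, Zheng and Zou (2024) and Zou et al. (2024) are already written in terms of $\Gamma$.

*Outline of the proof.* Appendix B proves (2.1) and (I.1) in three steps, and Appendix D proves (I.2).

*Step 1.* We write $L_{n,1}$ exactly in terms of the inverse sample variances, which act as weights close to one.

*Step 2.* We remove the weights. Deleting one observation makes the relevant sums nearly orthogonal, and this yields (2.1).

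*Step 3.* We apply the martingale CLT to $U$.

**Corollary 2.1.** *Suppose that $\Gamma=R^{1/2}$, as happens when all variances are equal, or that $\beta=0$. Then $\mu-\mu_{z0}=O(1/n)$, so Theorem 2.1 holds with $\mu_{z0}$ in place of $\mu$.*

## 3. Extensions to two and more samples

Fix $K\ge2$, and let $\mu_\ell$ be the constant $\mu$ for sample $\ell$. Let $\omega_{\ell m}=\omega_{m\ell}$, $\ell\neq m$, be deterministic real weights, not all zero, and put $\omega_\ell=\sum_{m\ne\ell}\omega_{\ell m}$. With $R$ the common correlation matrix under $H_{0K}$, define
$$\nu=4[\operatorname{tr}(R^2)]^2\Big\{\sum_\ell\frac{\omega_\ell^2}{(n_\ell-1)^2}+2\sum_{\ell<m}\frac{\omega_{\ell m}^2}{(n_\ell-1)(n_m-1)}\Big\},\qquad
T_{\ell m}=\max_{j<k}\frac{(\hat r_{\ell jk}-\hat r_{mjk})^2}{\hat\theta_{\ell jk}/n_\ell+\hat\theta_{mjk}/n_m}.$$

**Theorem 3.1.** *Suppose that $H_{0K}$ holds and that every sample satisfies Assumptions (a) and (b).*

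(II.1) $\nu^{-1/2}\sum_{\ell<m}\omega_{\ell m}\{\|\widehat R_\ell-\widehat R_m\|^2-\mu_\ell-\mu_m\}\xrightarrow{L}N(0,1)$.

(II.2) *If also every sample satisfies Assumption (c) and $s^*_{\ell m}-4\log p\to\infty$, then $P(T_{\ell m}>s^*_{\ell m})\to0$. Hence* (II.1) *still holds when $C_0\,1\{T_{\ell m}>s^*_{\ell m}\}$ is added inside the braces.*

Expanding $\omega_\ell^2$ shows that $\nu$ is the variance $\nu_K$ of ZCGH, and their two sample centering is the sum of the two values of $\mu_{z0}$. Theorem 3.1 therefore gives their Theorems 3.1 and 3.4, with the correction described in Remark 2.1. It is proved in Appendices C and D.

## APPENDIX A: EXPRESSIONS FOR THE CENTERING

Let $\gamma_j^T=(\gamma_{jh})_h$ be the $j$th row of $\Gamma$. Applying the variance formula (B.1) below to $\{\gamma_j\gamma_k^T+\gamma_k\gamma_j^T-r_{jk}(\gamma_j\gamma_j^T+\gamma_k\gamma_k^T)\}/2$ gives
$$\theta_{jk}=(1-r_{jk}^2)^2+\beta\sum_h\{\gamma_{jh}\gamma_{kh}-r_{jk}(\gamma_{jh}^2+\gamma_{kh}^2)/2\}^2.\tag{A.1}$$
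Hence
$$(n-1)\mu=p^2-2\operatorname{tr}(R^2)+\sum_{j,k}r_{jk}^4+\beta(A_1-2A_2+A_3/2+A_4/2),$$
where
$$A_1=\sum_h[(\Gamma^T\Gamma)_{hh}]^2,\quad A_2=\sum_{j,h}(R\Gamma)_{jh}\gamma_{jh}^3,\quad A_3=\sum_{j,h}(R^2)_{jj}\gamma_{jh}^4,\quad A_4=\sum_{j,k,h}r_{jk}^2\gamma_{jh}^2\gamma_{kh}^2 .$$
With these four sums evaluated at $\Gamma=R^{1/2}$, so that $A_1=p$, the constant of ZCGH is
$$\begin{aligned}\mu_{z0}={}&\frac{n^2-n-1}{n(n-1)^2}p^2-\frac{2n^2+n+1}{(n-1)^3}\operatorname{tr}(R^2)+\frac{n^2-3n}{(n-1)^3}\sum_{j,k}r_{jk}^4\\&+\beta\Big\{\frac{n(A_1-2A_2)}{(n-1)^2}+\frac{(n^2-5n)A_3+(n^2-3n)A_4}{2(n-1)^3}\Big\}.\end{aligned}\tag{A.2}$$
The coefficients of $p^2$ in $\mu$ and $\mu_{z0}$ differ by $O(n^{-3})$. The other coefficients differ by $O(n^{-2})$ and multiply sums of size $O(p)$. This proves Corollary 2.1.

For the example in Remark 2.1, let $\beta\ne0$ and let $\Sigma^{1/2}$ be block diagonal with blocks $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. The rows of a block of $\Gamma$ are $(1,1)/\sqrt2$ and $(1,2)/\sqrt5$, with inner product $3/\sqrt{10}$. The sum over $h$ in (A.1) equals $1/2000$ when $j\ne k$ lie in the same block, and vanishes otherwise. With $R^{1/2}$ in place of $\Gamma$ it always vanishes. Thus $\mu-\mu_{z0}\to\beta\lim(p/n)/2000\neq0$, while the scale in (I.1) stays bounded.

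## APPENDIX B: PROOF OF (2.1) AND (I.1)

Put $y=p/n$. Let $\mathbf 1$ be the vector of ones, $\circ$ the entrywise product, and $D_v$ the diagonal matrix with diagonal $v$. For vectors and matrices, $o_P$ and $O_P$ refer to $\|\cdot\|$. Constants $C$ do not depend on $n$. Set
$$\eta_i=x_i\circ x_i-\mathbf 1,\qquad \phi_i=(D_{\eta_i}R+RD_{\eta_i})/2 .$$
Then $\eta_i$ is the diagonal of $\xi_i$, and $(n-1)\mu=E\|\xi_1-\phi_1\|^2$.

A bar denotes the average over the sample. A subscript $(i)$ deletes all terms involving observation $i$ and keeps the normalization. For example, $\bar x_{(i)}=\bar x-x_i/n$.

### B.1. Two elementary lemmas

**Lemma B.1.** *Let $w$ be a vector of any length with i.i.d. entries as in Assumption (a). For symmetric $B$, put $f_B=w^TBw-\operatorname{tr}B$. Then*
$$Ef_B^2=2\|B\|^2+\beta\sum_hb_{hh}^2,\tag{B.1}$$
*and the family $\{f_B^2:\|B\|\le1\}$, taken over all lengths, is uniformly integrable.*

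*Proof.* The terms of $f_B=\sum_hb_{hh}(w_h^2-1)+2\sum_{k<h}b_{hk}w_hw_k$ are uncorrelated, which gives (B.1).

Let $\|B\|\le1$ and $0<\epsilon<1$. Choose bounded centered functions $u_h=u(w_h)$ and $v_h=v(w_h)$ within $\epsilon$ of $w_h$ and $w_h^2-1$ in $L^2$. Put $g_B=\sum_hb_{hh}v_h+2\sum_{k<h}b_{hk}u_hu_k$. The termwise differences are again uncorrelated, so $E(f_B-g_B)^2\le C\epsilon^2$.

For martingale differences $Y_h$, the inequalities of Burkholder and Minkowski give $\|\sum Y_h\|_{L^4}^2\le C\sum\|Y_h\|_{L^4}^2$ [Hall and Heyde (1980), Theorem 2.10]. Using this once for the single sum and twice for the double sum gives $Eg_B^4\le C_\epsilon$. Hence
$$E[f_B^2\,1\{|f_B|>\lambda\}]\le 2C\epsilon^2+2\{C_\epsilon P(|f_B|>\lambda)\}^{1/2},$$
and $P(|f_B|>\lambda)\le C/\lambda^2$. $\square$

Each $\langle\xi_1,B\rangle$ is such a quadratic form, and $\|\Gamma^TB\Gamma\|\le\|R\|_{\rm op}\|B\|$. Therefore
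$$E\langle\xi_1,B\rangle^2\le C\|B\|^2\quad\text{for every deterministic }B.\tag{B.2}$$
In particular, $E\|\xi_1\|^2\le Cp^2$, $E(v^T\eta_1)^2\le C\|v\|^2$ and $E\|\eta_1\|^2+E(\operatorname{tr}\xi_1)^2\le Cp$.

We use three standard facts about a uniformly integrable family.

- Averages of its members form another such family.
- Any members $Y_1,\dots,Y_m$ satisfy $E\max_j|Y_j|=o(m)$.
- Independent members satisfy $E|\sum_j(Y_j-EY_j)|=o(m)$.

The last two follow by truncating at a fixed large level. Lemma B.1 applies to $\eta_{ij}$. It also applies to $\sqrt n\,\bar\eta_j$, which is a quadratic form in all $np$ variables whose matrix has norm one. Thus
$$E\|\eta_1\|_\infty^2=o(n),\qquad E\|\bar\eta\|_\infty^2=o(1),\qquad E\max_i\|\eta_i\|^2=o(n^2).\tag{B.3}$$

**Lemma B.2.** *Let $x_1,\dots,x_n$ be independent, and let $E_i$ denote integration over $x_i$ alone. Suppose that each $Y_i$ is a sum of square integrable functions of at most three observations, with values in a Euclidean space, and that $E_iY_i=0$. Then $E\|\sum_iY_i\|^2\le3\sum_iE\|Y_i\|^2$.*

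*Proof.* Write $Y_i=\sum_AY_{i,A}$ with $Y_{i,A}=\prod_{j\in A}(1-E_j)\prod_{j\notin A}E_j\,Y_i$. Components with different sets $A$ are orthogonal, and $Y_{i,A}=0$ unless $i\in A$ and $|A|\le3$. Hence
$$E\Big\|\sum_iY_i\Big\|^2=\sum_AE\Big\|\sum_{i\in A}Y_{i,A}\Big\|^2\le3\sum_{i,A}E\|Y_{i,A}\|^2=3\sum_iE\|Y_i\|^2.\qquad\square$$

### B.2. Step 1: An exact identity

Let $d_j=(1+\bar\eta_j-\bar x_j^2)^{-1/2}$, $t=d\circ d$ and $D=D_d$. Then
$$\widehat R-R=D\bar\xi D+G,\qquad G=DRD-R-D\bar x\bar x^TD.$$
Taking the squared norm gives
$$L_{n,1}=t^TNt+2(t^TQt-d^TQd)-2(t\circ\bar x)^T\bar\xi\,(t\circ\bar x)+\|G\|^2+V,\tag{B.4}$$
where
$$N=n^{-2}\sum_{i\ne i'}\xi_i\circ\xi_{i'},\qquad Q=\bar\xi\circ R,\qquad V=n^{-2}\sum_i\|D\xi_iD\|^2 .$$

Since $E\bar x_j^4\le Cn^{-2}$, we have $E\|\bar x\circ\bar x\|^2=O(1/n)$ and $E\|\bar x\|^4=O(1)$, and likewise for $\bar x_{(i)}$. Also $\|\bar\eta\|=O_P(1)$, and $\|\bar\eta\|_\infty=o_P(1)$ by (B.3). So $d$ is well defined with probability tending to one. Taylor's formula and the bound $\|e\circ e\|\le\|e\|_\infty\|e\|$, applied to $e=\bar\eta-\bar x\circ\bar x$, give
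$$d=\mathbf 1-\bar\eta/2+o_P(1),\qquad t=\mathbf 1-\bar\eta+o_P(1).\tag{B.5}$$
In particular, $\|d-\mathbf 1\|_\infty$ and $\|t-\mathbf 1\|_\infty$ are $o_P(1)$. Since $\|(D-I)R(D-I)\|\le\|R\|_{\rm op}\|d-\mathbf 1\|_\infty\|d-\mathbf 1\|$, it follows that
$$DRD-R=-\bar\phi+o_P(1),\qquad G=-\bar\phi-\bar x\bar x^T+o_P(1),\qquad \|\bar\phi\|=O_P(1).\tag{B.6}$$

### B.3. Step 2: Removing the weights

**The terms with $N$ and $Q$.** For a vector or matrix $A$ with $p$ rows, define the Euclidean norm
$$\|A\|_+^2=\|A\|^2+\|\mathbf 1^TA\|^2 .$$
If $M$ is symmetric, $\|M\|_++\|b\|=O_P(1)$ and $a=\mathbf 1+b+o_P(1)$, then
$$a^TMa=\mathbf 1^TM\mathbf 1+2\,\mathbf 1^TMb+b^TMb+o_P(1).\tag{B.7}$$
In view of (B.5), we need to control $M$ and $M\bar\eta$ for $M=N$ and $M=Q$.

For deterministic $B$ and $v$,
$$E\|(\xi_1\circ B)v\|_+^2\le C\|BD_v\|^2,\qquad E\|\xi_1\circ B\|_+^2\le C\|B\|^2.\tag{B.8}$$
Indeed, the coordinates of $(\xi_1\circ B)v$ sum to $\langle\xi_1,BD_v\rangle$, and the $j$th coordinate is the same inner product with only row $j$ of $BD_v$ retained. So (B.2) gives the first bound. Summing over the coordinate vectors $v$ gives the second.

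It follows that $E\|Q\|_+^2\le C\|R\|^2/n=O(1)$. Lemma B.2, applied to $N=n^{-1}\sum_i\xi_i\circ\bar\xi_{(i)}$, gives $E\|N\|_+^2\le CE\|\bar\xi_{(1)}\|^2/n=O(1)$. The same bounds hold for $Q_{(i)}=E_iQ$ and $N_{(i)}=E_iN$.

Now write
$$M\bar\eta=n^{-1}\sum_iM_{(i)}\eta_i+n^{-1}\sum_i(M-M_{(i)})\eta_i .$$
By Lemma B.2, the first term has mean square at most $CE\|M_{(1)}\|_+^2/n=O(1/n)$ in the norm $\|\cdot\|_+$. For the second term we use the triangle inequality.

We have $N-N_{(1)}=2n^{-1}\bar\xi_{(1)}\circ\xi_1$. Conditioning on $x_1$, and then using (B.8) and (B.3), we get
$$E\|(N-N_{(1)})\eta_1\|_+\le Cn^{-3/2}E(\|\xi_1\|\,\|\eta_1\|_\infty)=o(1).$$
The matrix $\xi_1\circ R=D_{x_1}RD_{x_1}-R\circ R$ has spectral norm at most $C(1+\|\eta_1\|_\infty)$, because the row sums of $R\circ R$ are bounded. Hence
$$E\|(Q-Q_{(1)})\eta_1\|\le Cn^{-1}E\{(1+\|\eta_1\|_\infty)\|\eta_1\|\}=o(1).$$
We conclude that
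$$\|N\bar\eta\|_+=o_P(1),\qquad\|Q\bar\eta\|=o_P(1).\tag{B.9}$$
Since $\mathbf 1^TN\mathbf 1=U$ and $\mathbf 1^TQ\bar\eta=\langle\bar\xi,\bar\phi\rangle$, (B.7) yields
$$t^TNt=U+o_P(1),\qquad t^TQt-d^TQd=-\langle\bar\xi,\bar\phi\rangle+o_P(1).\tag{B.10}$$
It also yields $t^TQt=O_P(1)$, because $\mathbf 1^TQ\mathbf 1=\langle\bar\xi,R\rangle=O_P(1)$.

**The terms with the sample mean.** Start from
$$x_i^T\bar x-y=x_i^T\bar x_{(i)}+n^{-1}\operatorname{tr}\xi_i .$$
The two terms on the right have second moments $O(1)$ and $O(1/n)$. Averaging over $i$ and using Lemma B.2 gives $\|\bar x\|^2=y+o_P(1)$. Averaging the squares gives
$$\bar x^T(R+\bar\xi)\bar x-2y\|\bar x\|^2+y^2=n^{-1}\sum_i\bar x_{(i)}^T(R+\xi_i)\bar x_{(i)}+o_P(1)=\bar x^TR\bar x+o_P(1).$$
In the last step, $E\|\bar x-\bar x_{(i)}\|^2=p/n^2$, and the part containing $\xi_i$ has second moment at most $CE\|\bar x_{(1)}\|^4/n$ by Lemma B.2 and (B.2). Thus $\bar x^T\bar\xi\bar x=y^2+o_P(1)$.

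To insert the weights, put $u=t\circ\bar x-\bar x$. Then
$$\|u\|^2\le\|t-\mathbf 1\|_\infty\|t-\mathbf 1\|\,\|\bar x\circ\bar x\|=o_P(n^{-1/2}).$$
Both $A=R$ and $A=R+\bar\xi$ are positive semidefinite, with $\|A\|_{\rm op}\le C+\|\bar\xi\|=O_P(n^{1/2})$ and $\bar x^TA\bar x=O_P(1)$. Hence $u^TAu=o_P(1)$, and $u^TA\bar x=o_P(1)$ by the Cauchy–Schwarz inequality. Subtracting the two quadratic forms gives the first relation in
$$(t\circ\bar x)^T\bar\xi\,(t\circ\bar x)=y^2+o_P(1),\qquad\|G\|^2=\|\bar\phi\|^2+y^2+o_P(1).\tag{B.11}$$
The second follows from (B.6), because $|\bar x^T\bar\phi\bar x|\le C\|\bar\eta\|_\infty\|\bar x\|^2=o_P(1)$.

**The term $V$.** We have
$$\|D\xi_iD\|^2=\|Dx_i\|^4-2t^T(\xi_i\circ R)t-\|DRD\|^2 .$$
By the definition of $d$, the numbers $\|Dx_i\|^2=t^T\mathbf 1+t^T\eta_i$ have average exactly $p+\|D\bar x\|^2$. Writing their mean square as squared mean plus variance, we obtain
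$$V=t^THt+n^{-1}\{(p+\|D\bar x\|^2)^2-(t^T\bar\eta)^2-2t^TQt-\|DRD\|^2\},\qquad H=n^{-2}\sum_i\eta_i\eta_i^T.$$
Here $\|D\bar x\|^2=y+o_P(1)$ and $t^T\bar\eta=\operatorname{tr}\bar\xi+(t-\mathbf 1)^T\bar\eta=O_P(1)$. By (B.6), $\|DRD\|^2=\operatorname{tr}(R^2)+O_P(\sqrt p)$.

Both $\operatorname{tr}H$ and $\mathbf 1^TH\mathbf 1=n^{-2}\sum_i(\operatorname{tr}\xi_i)^2$ have bounded expectation. By (B.3) and $E(\eta_1^T\eta_2)^2\le Cp$,
$$\|H\|^2\le n^{-2}\max_i\|\eta_i\|^2\operatorname{tr}H+n^{-4}\sum_{i\ne i'}(\eta_i^T\eta_{i'})^2=o_P(1).$$
Thus $\|H^{1/2}(t-\mathbf 1)\|=o_P(1)$, and
$$V=n^{-2}\sum_i(\operatorname{tr}\xi_i)^2+\frac{p^2-\operatorname{tr}(R^2)}n+2y^2+o_P(1).\tag{B.12}$$

**Collecting the terms.** Put $h_i=(\operatorname{tr}\xi_i)^2+\langle\phi_i-2\xi_i,\phi_i\rangle$. Substituting (B.10)–(B.12) into (B.4) gives
$$L_{n,1}=U+\frac{p^2-\operatorname{tr}(R^2)+\bar h}{n}+y^2+n^{-1}\sum_i\langle\phi_i-2\xi_i,\bar\phi_{(i)}\rangle+o_P(1).$$
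The linear map $\xi_i\mapsto\phi_i$ has bounded norm, so (B.2) also holds for $\phi_i-2\xi_i$. By Lemma B.2, the last average therefore has second moment at most $CE\|\bar\phi_{(1)}\|^2/n=O(1/n)$.

Since $\langle\xi_i,\phi_i\rangle=\eta_i^T(\xi_i\circ R)\mathbf 1$, we have
$$|h_i|\le(\operatorname{tr}\xi_i)^2+C\|\eta_i\|^2+\|(\xi_i\circ R)\mathbf 1\|^2 .$$
The variable $p^{-1/2}\operatorname{tr}\xi_i$ and all coordinates of $\eta_i$ and $(\xi_i\circ R)\mathbf 1$ have the form $\langle\xi_i,B\rangle$ with $\|B\|\le C$. By Lemma B.1, the variables $h_i/p$ are uniformly integrable. Hence $\bar h/n=Eh_1/n+o_P(1)$.

Finally, $E\|\xi_1\|^2=p^2-\operatorname{tr}(R^2)+E(\operatorname{tr}\xi_1)^2$, so
$$p^2-\operatorname{tr}(R^2)+Eh_1=E\|\xi_1-\phi_1\|^2=(n-1)\mu .$$
This quantity is $p^2+O(p)$, so $y^2=\mu/n+o(1)$. This proves (2.1).

### B.4. Step 3: The martingale

We allow weights, so that the same lemma serves for Theorem 3.1.

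**Lemma B.3.** *Let $x_1,\dots,x_n$ be independent, each from one of $K$ populations that satisfy Assumption (a) and share the correlation matrix $R$. Let $p/n$ have a limit in $(0,\infty)$. Suppose that the deterministic weights satisfy $|a_{ii'}|\le Cn^{-2}$, and that $v_n=2[\operatorname{tr}(R^2)]^2\sum_{i'<i}a_{ii'}^2$ is bounded away from zero. Then*
$$v_n^{-1/2}\sum_{i'<i}a_{ii'}\langle\xi_i,\xi_{i'}\rangle\xrightarrow{L}N(0,1).$$

*Proof.* Put $B_i=\sum_{i'<i}a_{ii'}\xi_{i'}$ and $Y_i=\langle\xi_i,B_i\rangle$. The $Y_i$ are martingale differences for the natural filtration $(\mathcal F_i)$. By the martingale CLT [Hall and Heyde (1980), Corollary 3.1, with constant limiting variance], it suffices to show that, for every $\epsilon>0$,
$$\sum_iE(Y_i^2\mid\mathcal F_{i-1})=v_n+o_P(1),\qquad\sum_iE(Y_i^2\,1\{|Y_i|>\epsilon\}\mid\mathcal F_{i-1})=o_P(1).\tag{B.13}$$

Let $A$ be $I_p$ or $R$. The variable $x_i^TAx_i$ has mean $\operatorname{tr}(AR)=O(p)$ and variance $O(p)$. Therefore
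$$\langle\xi_i,A\xi_iA\rangle=(x_i^TAx_i)^2-2x_i^TARAx_i+\operatorname{tr}[(AR)^2]=[\operatorname{tr}(AR)]^2+O_{L^1}(p^{3/2}).$$
The variables $\langle\xi_i,A\xi_{i'}A\rangle$, $i'<i$, are centered and uncorrelated, with variance $O(p^2)$. So, uniformly in $i$,
$$\langle B_i,AB_iA\rangle=[\operatorname{tr}(AR)]^2\sum_{i':\,i'<i}a_{ii'}^2+O_{L^1}(n^{-3/2}).\tag{B.14}$$

By (B.1), with $\Gamma$ and $\beta$ belonging to observation $i$,
$$E(Y_i^2\mid\mathcal F_{i-1})=2\langle B_i,RB_iR\rangle+\beta\sum_h[(\Gamma^TB_i\Gamma)_{hh}]^2 .$$
The last sum has expectation at most $Cp\sum_{i'}a_{ii'}^2=O(n^{-2})$ by (B.2). Thus (B.14) with $A=R$ gives the first condition in (B.13).

With $A=I_p$, (B.14) gives $\sum_i\|B_i\|^2=O_P(1)$ and $\max_i\|B_i\|^2=O_P(n^{-1/2})$. Let $\chi(\lambda)$ be the supremum of $E[\langle\xi_i,B\rangle^2\,1\{|\langle\xi_i,B\rangle|>\lambda\}]$ over $n$, $i$ and $\|B\|\le1$. By Lemma B.1, $\chi(\lambda)\to0$ as $\lambda\to\infty$. The second sum in (B.13) is at most $\chi(\epsilon/\max_i\|B_i\|)\sum_i\|B_i\|^2=o_P(1)$. $\square$

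For $U$ we have $a_{ii'}=2/n^2$ and $v_n\sim[2\operatorname{tr}(R^2)/(n-1)]^2$. This is bounded away from zero because $\operatorname{tr}(R^2)\ge p$. Together with (2.1), the lemma proves (I.1). $\square$

## APPENDIX C: PROOF OF (II.1)

Consider two of the samples, and mark the second by a prime. We claim that
$$\langle\widehat R-R,\widehat R'-R\rangle=\langle\bar\xi,\bar\xi'\rangle+o_P(1).\tag{C.1}$$
Insert the decomposition $\widehat R-R=D\bar\xi D+G$ for both samples. Put $\tau=d\circ d'$, so that $\tau=\mathbf 1-(\bar\eta+\bar\eta')/2+o_P(1)$ by (B.5). There are three kinds of terms.

First, $\langle D\bar\xi D,D'\bar\xi'D'\rangle=\tau^T\widetilde N\tau$ with $\widetilde N=\bar\xi\circ\bar\xi'$. By (B.8), $E\|\widetilde N\|_+^2=O(1)$. Deleting observation $i$ of the first sample changes $\widetilde N$ by $n^{-1}\bar\xi'\circ\xi_i$. The proof of (B.9), with $\bar\xi'$ in place of $2\bar\xi_{(1)}$, therefore gives $\|\widetilde N\bar\eta\|_+=o_P(1)$. By symmetry the same holds for $\bar\eta'$. By (B.7), this term is $\langle\bar\xi,\bar\xi'\rangle+o_P(1)$.

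Second,
$$\langle D\bar\xi D,G'\rangle=\tau^TQ\tau-d^TQd-(\tau\circ\bar x')^T\bar\xi\,(\tau\circ\bar x').$$
Independence and (B.2) give $E\|Q\bar\eta'\|_+^2=O(1/n)$ and $E(\bar x'^T\bar\xi\bar x')^2=O(1/n)$. The first bound and (B.7) show that $\tau^TQ\tau-d^TQd=o_P(1)$. The second bound and the argument preceding (B.11), with $u=\tau\circ\bar x'-\bar x'$, show that the remaining term is $o_P(1)$. By symmetry, $\langle G,D'\bar\xi'D'\rangle=o_P(1)$ as well.

Third, by (B.6),
$$\langle G,G'\rangle=\langle\bar\phi,\bar\phi'+\bar x'\bar x'^T\rangle+\langle\bar\phi',\bar x\bar x^T\rangle+(\bar x^T\bar x')^2+o_P(1).$$
This is $o_P(1)$ by independence, since $E\langle\bar\phi,B\rangle^2\le C\|B\|^2/n$ and $E(\bar x^Tv)^2\le C\|v\|^2/n$ in each sample. This proves (C.1).

Rescale the weights so that $\max|\omega_{\ell m}|=1$. By (2.1) and (C.1), the sum in (II.1) equals
$$\sum_\ell\omega_\ell U^{(\ell)}-2\sum_{\ell<m}\omega_{\ell m}\langle\bar\xi^{(\ell)},\bar\xi^{(m)}\rangle+o_P(1).$$
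Apply Lemma B.3 to the pooled sample, with $a_{ii'}=2\omega_\ell/n_\ell^2$ within sample $\ell$ and $a_{ii'}=-2\omega_{\ell m}/(n_\ell n_m)$ between samples $\ell$ and $m$. Then $v_n\sim\nu$, which is bounded away from zero. $\square$

## APPENDIX D: PROOF OF (I.2) AND (II.2)

By the conditional Jensen inequality, $E\exp(c\gamma_{jh}^2w_{1h}^2)\le E\exp(cx_{1j}^2)<\infty$. Taking one nonzero $\gamma_{jh}$ shows that the fixed law of the entries is sub-Gaussian. Hence the variables $a^Tw_1$ with $\|a\|=1$ are uniformly sub-Gaussian.

Pairs with $|r_{jk}|=1$ have $\hat r_{jk}=r_{jk}$ and can be ignored. For any other pair, put $r=r_{jk}$ and $\rho=(1-r^2)^{1/2}$. Write coordinates $j$ and $k$ of a generic observation as $u$ and $ru+\rho v$. Then $u$ and $v$ are uncorrelated linear forms in $w$ with unit variance, and
$$u(ru+\rho v)-\frac r2\{u^2+(ru+\rho v)^2\}=\rho^2q,\qquad q=\frac r2(u^2-v^2)+\rho uv.\tag{D.1}$$
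We have $Eq=0$, and Assumption (c) gives $Eq^2=\kappa(r^2+\rho^2)=\kappa$.

Let $P_n$ denote the sample average, and put $\varepsilon=n^{-1/3}$. We work on the event that $|P_nf-Ef|\le\varepsilon$ for every pair and every monomial $f$ in $(u,v)$ of degree at most four. By Markov's inequality with fourteenth moments, its complement has probability $O(p^2n^{-7}\varepsilon^{-14})=o(1)$. All the following estimates are uniform over pairs.

Orthonormalize $1,u,v$ with respect to $P_n$, writing $u-P_nu=a\hat u$ and $v-P_nv=b\hat u+c\hat v$ with $a,c>0$. Up to errors $O(\varepsilon^2)$,
$$a=(1+P_nu^2)/2,\qquad b=P_n(uv),\qquad c=(1+P_nv^2)/2 .$$
The sample correlation $\hat r$ and $\hat\rho=(1-\hat r^2)^{1/2}$ satisfy $(\hat r,\hat\rho)=(ra+\rho b,\rho c)/g$, where $g=1+O(\varepsilon)$ is the length of the numerator. Hence $\hat r=r+O(\varepsilon)$, $\hat\rho=\rho\{1+O(\varepsilon)\}$ and
$$\rho\hat r-r\hat\rho=\rho\{r(a-c)+\rho b\}/g=\rho\{P_nq+O(\varepsilon^2)\}.$$
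Using $r^2+\rho^2=\hat r^2+\hat\rho^2=1$ and $P_nq=O(\varepsilon)$, we obtain
$$\hat r-r=\frac{(\rho+\hat\rho)(\rho\hat r-r\hat\rho)}{1+r\hat r+\rho\hat\rho}=\rho^2\{P_nq+O(\varepsilon^2)\}.\tag{D.2}$$

Identity (D.1), applied to $\hat u,\hat v,\hat r,\hat\rho$, gives $\hat\theta_{jk}=(1-1/n)^2\hat\rho^4P_n\hat q^2$. The difference $\hat q^2-q^2$ is a polynomial in $(u,v)$ of degree at most four with coefficients $O(\varepsilon)$. Thus
$$\hat\theta_{jk}=\rho^4\{\kappa+O(\varepsilon)\}.\tag{D.3}$$
If $R=I_p$, then $\Gamma=I_p$ and $\rho=\kappa=1$, so (D.3) also holds with $\hat\theta_{jk}$ replaced by $1$.

Let $T$ be $T_{n,1}$ or $T_{\ell m}$. The powers of $\rho$ in (D.2) and (D.3) cancel, leaving
$$\sqrt T\le\{1+O(\varepsilon)\}\max_{j<k}|Z_{jk}|+O(n^{-1/6}).$$
Here $Z_{jk}$ is $P_nq$, or the difference of two independent averages of this kind, divided by its standard deviation.

We use Bernstein's inequality in the following form [Boucheron, Lugosi and Massart (2013), Section 2.8]. If independent centered variables $X_i$ satisfy $\sum EX_i^2=1$ and $\sum E|X_i|^k\le k!\,\lambda^{k-2}/2$ for all $k\ge3$, then
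$$P\Big(\Big|\sum X_i\Big|>z\Big)\le2\exp\{-z^2/(2+2\lambda z)\}.$$
The variables $q$ are uniformly subexponential with variance at least $1/3$. So the inequality applies to $Z_{jk}$ with $\lambda=O(n^{-1/2})$.

Let $s$ be the smaller of the threshold and $5\log p$, so that $s-4\log p\to\infty$. A union bound with $z=\sqrt s-O(n^{-1/6})$ gives
$$P(T>s)\le p^2e^{-s/2+o(1)}+o(1)\to0.\qquad\square$$
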